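# Regularized Scatter Estimators: Exact Coercivity Conditions and Dimension-Free Existence Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Babu and Palomar gave a sufficient condition under which a general penalized M-estimation cost tends to infinity at the boundary of the positive definite cone, so that the scatter estimator exists. Later necessary and sufficient conditions rely on geodesic convexity. We give a necessary and sufficient condition that needs no convexity and allows targets of any rank. For nondecreasing losses and nonsingular targets, it involves a single flag of subspaces determined by the samples. We then extend the condition to structure constraints. With $N<K$ samples in dimension $K$, the unconstrained shrinkage Tyler's estimator requires a regularization weight $\alpha_0>K/N-1$. If the structure is generated by an $s$-dimensional semialgebraic family of matrices, we show that $\alpha_0>s/N$ suffices for every $K$, and that this bound is sharp. We also find the exact thresholds for banded and Toeplitz matrices. The Toeplitz threshold never exceeds $1/(2N)$.

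## I. Introduction

Heavy tails and a shortage of samples often occur together in covariance estimation. A common response is to add a penalty to the cost function of a robust M-estimator, to impose a structure on the matrix, or to do both. Since the positive definite cone is open, one must first ask whether the resulting cost has a minimizer.

Sun, Babu and Palomar [1], building on Kent and Tyler [2], studied this question for general continuous losses and penalties. Their main result [1, Theorem 3] is a sufficient condition for coercivity, stated through two growth indices of each loss. For Tyler's loss with the Kullback–Leibler (KL) penalty or Wiesel's penalty [3], it becomes $(1+\alpha_0)N>K$ for samples in general position, and it is then also necessary. Related conditions appear in [4], [5].

Later progress has relied on geodesic convexity. Under that assumption, Dümbgen, Pauly and Schweizer [6] and Dümbgen and Tyler [7] characterized coercivity, and Yi and Tyler [8] treated nonsmooth penalties and geodesically convex constraints. Group symmetry is one such constraint, and it is known to lower the required sample size [9]. Banded and Toeplitz constraints are not geodesically convex in general. The algorithms of [10] for such structures assume coercivity and justify the assumption by $N>K$. As noted in [8], that work leaves well-posedness unresolved.

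This paper removes the convexity assumption from both the cost and the constraint.

1. We replace the condition of [1, Theorem 3] by a necessary and sufficient one, and characterize boundedness from below in the same way (Theorem 3). No condition on the indices of [1] can do this (Example 9).
2. For nondecreasing losses and nonsingular targets, we reduce the test to one flag (Theorem 6). For samples in general position it becomes explicit (Corollary 7).
3. We extend the sufficient condition to every closed structure (Theorem 11). It remains exact, almost surely, for semialgebraic cones generated by rank-one matrices (Theorem 15).
4. For the shrinkage Tyler's estimators, we obtain the dimension-free condition $\alpha_0>s/N$ (Theorem 16) and the exact banded and Toeplitz thresholds (Theorems 18 and 19).

Several ideas come from earlier work. Sorting the samples along a limiting eigenbasis is the method of [1], [2]. Similar compactness and greedy basis arguments occur in the theory of Brascamp–Lieb inequalities [11]. The flag in Theorem 6 is the classical Harder–Narasimhan filtration [12], applied to a set of vectors. For the Gaussian likelihood, Fuhrmann and Miller [13] identified the obstruction given by a singular structured matrix whose range contains the data. The differential computation in Theorem 19 is in the style of Terracini's lemma. We do not address uniqueness, nor those penalties in [7], [8] that fall outside the class of [1].

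Section II reviews the cost functions. Section III treats the unconstrained problem, and Section IV the structured one. Section V discusses computation and Section VI concludes. The two general coercivity theorems are proved in the Appendix.

### Notation

The real positive semidefinite and positive definite cones are $\mathbb S_+^K$ and $\mathbb S_{++}^K$. Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_K$. We write $\Pi_S$ for the orthogonal projector onto $S$, and subspaces converge when their projectors do. A subspace is *proper* if $0<\dim S<K$. The fraction of samples in $S$ is $P_N(S)$, and $t_\pm=\max\{\pm t,0\}$.

A *structure* is a nonempty, relatively closed set $\mathcal C\subseteq\mathbb S_{++}^K$. Its closure in $\mathbb S_+^K$ is $\overline{\mathcal C}$. A continuous function is *coercive* if its sublevel sets are compact, in which case it attains its minimum. On $\mathbb S_{++}^K$, this is what [1] calls tending to $+\infty$ on the boundary.

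## II. Robust Covariance Matrix Estimation

Let $x_1,\dots,x_N\in\mathbb R^K$ be nonzero. In probabilistic statements they are independent draws from a centered elliptical density. Lebesgue null sets then have probability zero. The converse holds for events invariant under rescaling of each sample, because the directions have a positive density on the sphere.

The general cost in [1] is
$$
L(\Sigma)=\Big(\frac N2+\alpha\Big)\log\det\Sigma+\sum_{i=1}^N\rho(x_i^T\Sigma^{-1}x_i)+\sum_l\alpha_lh_l\big(\operatorname{Tr}(A_l^T\Sigma^{-1}A_l)\big).\tag{1}
$$
We treat samples and targets alike by writing
$$
L(\Sigma)=c\log\det\Sigma+\sum_{i=1}^m f_i(y_i(\Sigma)),\qquad y_i(\Sigma)=\log\operatorname{Tr}(\Sigma^{-1}M_i).\tag{2}
$$
Throughout, $c>0$, each $f_i:\mathbb R\to\mathbb R$ is continuous, and each $M_i\in\mathbb S_+^K$ is nonzero, with range $V_i$.

The indices of [1] are
$$
a_i=2\liminf_{t\to+\infty}f_i(t)/t,\qquad a_i'=2\limsup_{t\to-\infty}f_i(t)/t .
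$$
With denominators cleared, the conditions of [1, Theorem 3] read
$$
\sum_{V_i\not\subseteq S}a_i>2c(K-\dim S)\quad(S\ne\mathbb R^K),\qquad
\sum_{V_i\subseteq S}a_i'<2c\dim S\quad(S\ne\{0\}),\tag{3}
$$
where $a_i>-\infty$ and $a_i'<+\infty$ are understood.

For a target $T\succ0$, the two *shrinkage Tyler costs* are
$$
(1+\alpha_0)\log\det\Sigma+\frac KN\sum_{i=1}^N\log(x_i^T\Sigma^{-1}x_i)+h\big(\log\operatorname{Tr}(\Sigma^{-1}T)\big).\tag{4}
$$
The KL penalty has $h(t)=\alpha_0e^t$ with $\alpha_0>0$. For Wiesel's penalty we take $h(t)=\alpha_0Kt+|t|$ with $\alpha_0\ge0$. Wiesel's original cost is scale invariant, so on a cone the added term $|t|$ only selects the normalization $\operatorname{Tr}(\Sigma^{-1}T)=1$. The case $\alpha_0=0$ gives Tyler's estimator.

## III. Regularized Covariance Matrix Estimation

Near the boundary, the eigenvalues of $\Sigma$ can separate into groups of very different sizes $e^{-t_1},\dots,e^{-t_k}$. Each term of (2) responds to the smallest group that its range involves. This suggests the following reduced costs.

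**Definition 1.** A *flag* $\mathcal S$ is a chain $\{0\}=S_0\subsetneq S_1\subsetneq\dots\subsetneq S_k=\mathbb R^K$. Put $d_j=\dim S_j$ and $j(i)=\min\{j:V_i\subseteq S_j\}$. Its *reduced cost* is
$$
\Phi_{\mathcal S}(t)=\sum_{i=1}^m f_i(t_{j(i)})-c\sum_{j=1}^k(d_j-d_{j-1})t_j,\qquad t_1\le\dots\le t_k.\tag{5}
$$

There are only finitely many different reduced costs, and each is a sum of functions of one variable.

**Definition 2.** A loss $f$ is *tame* if $f(t+u)-f(t)$ is bounded below over $t\in\mathbb R$ and $0\le u\le1$.

Nondecreasing losses are tame, and so are Lipschitz losses. For differentiable $\rho$, the loss $\rho(e^t)$ is tame whenever $s\rho'(s)$ is bounded below. Geodesic convexity asks instead that $s\rho'(s)$ be nondecreasing.

To cover all continuous losses, put $f_i^R(t)=\min_{|u|\le R}f_i(t+u)$, and define $L^R$ and $\Phi_{\mathcal S}^R$ using these losses. Thus $L^R(\Sigma)$ is the least value of $L(\Sigma)$ when each $M_i$ may be multiplied by a factor in $[e^{-R},e^R]$. In particular, $L^0=L$.

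**Theorem 3.**

*(a) If the losses are tame, then $L$ is coercive on $\mathbb S_{++}^K$ if and only if every $\Phi_{\mathcal S}$ is coercive.*

*(b) For arbitrary continuous losses, $L^R$ is coercive for all $R\ge0$ if and only if $\Phi_{\mathcal S}^R$ is coercive for all $\mathcal S$ and all $R\ge0$.*

*Both statements also hold with "bounded below" in place of "coercive".*

*Proof.* See Appendix A. ∎

**Remark 4.** For tame losses, the estimator exists if all reduced costs are coercive, and it does not exist if one is unbounded below. In the remaining case, existence is not determined by the growth of the losses. For example, $K=m=M_1=1$ and $f_1(t)=ct\pm e^{-t^2}$ give $L(\Sigma)=\pm e^{-(\log\Sigma)^2}$, which attains its infimum for only one sign.

The theorem of [1] amounts to applying Theorem 3 to piecewise linear minorants.

**Corollary 5** ([1, Theorem 3]). *For continuous losses, (3) implies that $L$ is coercive.*

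*Proof.* There are finitely many distinct inequalities in (3). Choose finite $b_i<a_i/2$ and $b_i'>a_i'/2$ such that they still hold with $2b_i,2b_i'$ in place of $a_i,a_i'$. Up to an additive constant, $f_i$ dominates the tame loss $b_it_+-b_i't_-$.

Put $S(u)=S_j$ for $t_j\le u<t_{j+1}$, with $t_0=-\infty$ and $t_{k+1}=+\infty$. The reduced cost of the minorants equals
$$
\int_0^\infty\Big[\sum_{V_i\not\subseteq S(u)}b_i-c(K-\dim S(u))\Big]du+\int_{-\infty}^0\Big[c\dim S(u)-\sum_{V_i\subseteq S(u)}b_i'\Big]du .
$$
This is at least $\varepsilon\big((t_k)_++(t_1)_-\big)$ for some $\varepsilon>0$. Apply Theorem 3(a). ∎

### A. Reduction to a Single Flag

We call (1) *monotone* if $\rho$ and all $\alpha_lh_l$ are nondecreasing and all $A_lA_l^T$ are positive definite. We then write $f(t)=\rho(e^t)$ and $h(t)=\sum_l\alpha_lh_l(e^t)$.

Let $\nu(S)=NP_N(S)$. Starting from $H_0=\{0\}$, choose $H_j\supsetneq H_{j-1}$ to maximize
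$$
\mu_j=\frac{\nu(H_j)-\nu(H_{j-1})}{\dim H_j-\dim H_{j-1}},
$$
taking a maximizer of largest dimension, until $H_k=\mathbb R^K$. This is the Harder–Narasimhan flag $\mathcal H$, and it depends only on the samples. We have $\mu_1>\dots>\mu_k$, since otherwise some $H_{j+1}$ would have been preferred to $H_j$.

**Theorem 6.** *Let $d_j=\dim H_j$. A monotone cost is coercive, respectively bounded below, if and only if the same is true of*
$$
\Phi_{\mathcal H}(t)=\sum_{j=1}^k(d_j-d_{j-1})\big(\mu_jf(t_j)-ct_j\big)+h(t_k),\qquad t_1\le\dots\le t_k .
$$

*Proof.* Necessity follows from Theorem 3. For sufficiency, put $\gamma_d=\mu_j$ for $d_{j-1}<d\le d_j$, so that $\sum_d\gamma_d=N$.

Given a subspace $S$, let $e_j=\dim(S\cap H_j)-\dim(S\cap H_{j-1})$. The subspace $(S\cap H_j)+H_{j-1}$ has dimension $d_{j-1}+e_j$. By the choice of $\mu_j$, it contains at most $\mu_je_j$ samples outside $H_{j-1}$. Since $0\le e_j\le d_j-d_{j-1}$ and $\sum_je_j=\dim S$,
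$$
\nu(S)\le\sum_j\mu_je_j\le\gamma_1+\dots+\gamma_{\dim S}.\tag{6}
$$

It suffices to consider flags $\mathcal S$ with $K$ steps, because every other reduced cost is obtained from one of these by equating variables. Summation by parts, (6) and the monotonicity of $f$ give
$$
\sum_{i=1}^Nf(t_{j(i)})=Nf(t_K)-\sum_{d<K}\nu(S_d)\big(f(t_{d+1})-f(t_d)\big)\ge\sum_{d=1}^K\gamma_df(t_d).
$$
Let $I_j$ be uniformly distributed on $\{d_{j-1}+1,\dots,d_j\}$. As $h(t_K)\ge h(t_{I_k})$, we obtain
$$
\Phi_{\mathcal S}(t)\ge\mathbb E\,\Phi_{\mathcal H}(t_{I_1},\dots,t_{I_k}).
$$
Lower bounds therefore pass from $\Phi_{\mathcal H}$ to $\Phi_{\mathcal S}$. If $\Phi_{\mathcal H}$ is coercive, it is bounded below, so an upper bound on this finite average bounds each of its terms. Every $t_d$ appears in some term, so $\Phi_{\mathcal S}$ is coercive. Theorem 3 completes the proof. ∎

### B. Samples in General Position

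**Corollary 7.** *Let the cost be monotone, and suppose that any $\min\{N,K\}$ samples are linearly independent.*

*(a) If $N\ge K$, then $L$ is coercive if and only if $Nf(t)+h(t)-cKt\to+\infty$ as $|t|\to\infty$.*

*(b) If $N<K$, put $p(t)=f(t)-ct$ and $q(t)=h(t)-c(K-N)t$. Then $L$ is coercive if and only if*
$$
\lim_{t\to-\infty}p(t)=+\infty\qquad\text{and}\qquad\lim_{|t|\to\infty}\Big[q(t)+N\min_{u\le t}p(u)\Big]=+\infty.\tag{7}
$$

*Proof.* Proper subspaces satisfy $\nu(S)\le\dim S$. In case (a), it follows that $H_1=\mathbb R^K$.

In case (b), $H_1$ is the span of the samples, $H_2=\mathbb R^K$, and $\Phi_{\mathcal H}=Np(t_1)+q(t_2)$. Coercivity gives the first limit on fixing $t_2$, and the second on minimizing over $t_1$. Conversely, on a sublevel set the second limit bounds $t_2$, and the first then bounds $t_1\le t_2$ from below. ∎

**Example 8.** Let $N<K$ and $\alpha_0=K/N-1$. The KL shrinkage estimator then does not exist [1]. Add $\varepsilon\log(1+t^2)$ to its sample loss $f(t)=Kt/N$, with $0<\varepsilon\le K/N$. The loss stays nondecreasing and its indices do not change. Now $p(t)=\varepsilon\log(1+t^2)$, so (7) holds and the estimator exists for samples in general position.

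**Example 9.** The indices are inadequate even away from equality in (3). Take $K=2$, $N=c=1$ and the target $I$. For $t\ge1$ let
$$
p(t)=\tfrac t2\sin\log t,\qquad q(t)=\tfrac t2\big(\delta+(\sin\log t)_-\big),
$$
and extend both functions continuously to $t<1$ with slope $-1/2$. The losses $f=t+p$ and $h=t+q$ are increasing.

Let $\delta=3/4$. Condition (3) fails at $S=\{0\}$, where it reads $15/4>4$. Critical points $u>1$ of $p$ satisfy $|\sin\log u|=2^{-1/2}$. Hence
$$
q(t)+\min_{u\le t}p(u)\ge\tfrac t2\big(\tfrac34-2^{-1/2}\big)\qquad(t\ge1),
$$
and $L$ is coercive. Deleting $(\sin\log t)_-$ from $q$ changes no index, but makes $p+q$, and hence $L$, unbounded below.

Now let $\delta=1/10$. The reduced cost $p(t_1)+q(t_2)$ is coercive on the diagonal, and in each variable when the other is fixed. Yet it tends to $-\infty$ along $t_2=e^{2\pi n}$, $t_1=e^{-\pi/2}t_2$. The scales in (5) therefore cannot be tested one at a time.

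## IV. Estimation with Structure Constraints

A structure restricts the flags along which $\Sigma$ can degenerate.

**Definition 10.** A flag is a *limit flag* of $\mathcal C$ if there is a sequence in $\mathcal C$ along which, for every $j<k$, we have $\lambda_{d_j}/\lambda_{d_j+1}\to\infty$ and the span of the leading $d_j$ eigenvectors converges to $S_j$. Its proper members are *limit subspaces*. A *range* of $\mathcal C$ is the range of a matrix in $\overline{\mathcal C}$. A *range flag* is a flag whose nonzero members are ranges.

**Theorem 11.** *Suppose that every $f_i$ is tame, and that $f_i$ is nondecreasing whenever $M_i$ is singular.*

*(a) If $\Phi_{\mathcal S}$ is coercive for every limit flag of a structure $\mathcal C$, then $L$ is coercive on $\mathcal C$.*

*(b) If the structure $\mathcal C$ is a convex cone and $L$ is coercive on it, then $\Phi_{\mathcal S}$ is coercive for every range flag.*

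*Both statements also hold with "bounded below" in place of "coercive".*

*Proof.* See Appendix B. ∎

**Corollary 12.** *Put $\Delta(S)=(1+\alpha_0)\dim S-KP_N(S)$. The costs (4) are coercive on $\mathcal C$ if $\Delta>0$ on all limit subspaces, and bounded below if $\Delta\ge0$ on them. If $\mathcal C$ is a convex cone, coercivity requires $\Delta>0$ on all proper ranges, and boundedness from below requires $\Delta\ge0$ on them.*

*Proof.* Summation by parts gives
$$
\Phi_{\mathcal S}(t)=\sum_{j<k}\Delta(S_j)(t_{j+1}-t_j)+h(t_k)-\alpha_0Kt_k .
$$
For both penalties, $h(t)-\alpha_0Kt$ is coercive on $\mathbb R$. Apply Theorem 11, using the flags $\{0\}\subset S\subset\mathbb R^K$ for necessity. ∎

### A. Semialgebraic Structures

A set is semialgebraic if it is a finite Boolean combination of sets defined by polynomial inequalities. We use the following facts [14, Chapter 2]. Projections and closures of semialgebraic sets are semialgebraic. Semialgebraic maps do not increase dimension. A nonempty semialgebraic set $X\subseteq\mathbb R^n$ satisfies $\dim(\overline X\setminus X)<\dim X$, and it is Lebesgue null if $\dim X<n$.

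The next two lemmas connect limit flags with range flags. The first allows complex vectors, which are needed for Toeplitz matrices.

**Lemma 13.** *Let $\mathcal A\subseteq\mathbb C^K$, and suppose that every matrix in $\mathcal C$ is a finite nonnegative combination of matrices $aa^*$ with $a\in\mathcal A$. Then every complexified limit flag is a limit of flags whose members are spanned by elements of $\mathcal A$.*

*Proof.* By Carathéodory's theorem, each $\Sigma\in\mathcal C$ is a sum of at most $K^2$ terms $b_rb_r^*$, where each $b_r$ is a multiple of an element of $\mathcal A$. Start from $E_0=\{0\}$. For $l=1,\dots,K$, let $\sigma_l=\max_r\operatorname{dist}(b_r,E_{l-1})>0$, and obtain $E_l$ by adjoining a maximizing vector. The Courant–Fischer theorem gives
$$
\lambda_l\le\operatorname{Tr}\big((I-\Pi_{E_{l-1}})\Sigma\big)\le K^2\sigma_l^2 .
$$
Keeping only the $K$ selected terms shows that $\prod_l\lambda_l=\det\Sigma\ge\prod_l\sigma_l^2$. Together, these inequalities yield $\sigma_l^2\le K^{2K-2}\lambda_l$ for each $l$.

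If $d<K$ and $u$ is a unit eigenvector with eigenvalue at least $\lambda_d$, then
$$
\lambda_d\operatorname{dist}(u,E_d)^2\le\operatorname{Tr}\big((I-\Pi_{E_d})\Sigma\big)\le K^{2K}\lambda_{d+1}.
$$
Along a sequence that defines a limit flag, it follows that $E_{d_j}$ converges to the complexification of $S_j$ for every $j$. ∎

**Lemma 14.** *Let $\mathcal C$ be semialgebraic. Almost surely, for every flag $\mathcal S$ that is a limit of range flags, there is a range flag $\mathcal S'$ with the same dimensions such that $x_i\in S_j$ implies $x_i\in S_j'$.*

*Proof.* Fix dimensions $d_1,\dots,d_k$ and a map $\pi:\{1,\dots,N\}\to\{1,\dots,k\}$. Let $X\subseteq\mathbb R^{NK}$ be the set of samples for which some range flag with these dimensions satisfies $x_i\in S'_{\pi(i)}$ for all $i$. This set is semialgebraic, so $\overline X\setminus X$ is null. Discard these finitely many null sets.

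Given $\mathcal S$, take $\pi(i)=j(i)$. Projecting each $x_i$ onto member $j(i)$ of the approximating flags shows that the sample lies in $\overline X$. Hence it lies in $X$. ∎

Let $\mathcal A$ be a compact semialgebraic set of unit vectors spanning $\mathbb R^K$. The convex cone generated by the matrices $aa^T$, $a\in\mathcal A$, is closed and semialgebraic. Write $\mathcal C(\mathcal A)$ for its positive definite part. Its ranges are the spans of subsets of $\mathcal A$.

**Theorem 15.** *Almost surely, a monotone cost is coercive on $\mathcal C(\mathcal A)$ if and only if $\Phi_{\mathcal S}$ is coercive for every range flag. The same holds for boundedness from below.*

*Proof.* Necessity is Theorem 11(b). By Lemmas 13 and 14, each limit flag $\mathcal S$ has an associated range flag $\mathcal S'$ with the same dimensions, in which no sample has a larger index $j(i)$. The targets have index $k$ in both flags. Monotonicity gives $\Phi_{\mathcal S}\ge\Phi_{\mathcal S'}$, and Theorem 11(a) applies. ∎

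The next theorem does not require $\mathcal C$ to be convex.

**Theorem 16.** *Let $\mathcal B\subseteq\mathbb S_+^K$ be semialgebraic of dimension $s$. Suppose that every matrix in the structure $\mathcal C$ is a finite nonnegative combination of elements of $\mathcal B$. If*
$$
\alpha_0>s/N,
$$
*then almost surely both costs (4) are coercive on $\mathcal C$, and both estimators exist.*

*Proof.* Let $\mathcal A$ consist of the columns of the matrices $B^{1/2}$, $B\in\mathcal B$. It is semialgebraic of dimension at most $s$, and it satisfies the hypothesis of Lemma 13.

The $n$-tuples that lie in a span of $d$ elements of $\mathcal A$ form a polynomial image of $\mathcal A^d\times\mathbb R^{nd}$. The closure of this image has dimension at most $(s+n)d$. By Lemma 13, the closure contains every $n$-tuple lying in a $d$-dimensional limit subspace.

Almost surely, therefore, every $d$-dimensional limit subspace $S$ that contains $n$ samples satisfies
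$$
nK\le(s+n)d\le(s+N)d .
$$
Thus $\Delta(S)\ge(\alpha_0-s/N)d>0$, and Corollary 12 applies. ∎

The relevant quantity is the dimension of the generating family, not the number of parameters. Matrices of fixed bandwidth $s$ have about $(s+1)K$ parameters and satisfy the theorem with this $s$. The spiked model $\sigma^2I+vv^T$ has only $K+1$ parameters. Yet along $I+\lambda x_1x_1^T$, the costs are at most $(1+\alpha_0-K/N)\log\lambda+O(1)$ as $\lambda\to\infty$, for $K\ge2$. That model still needs $\alpha_0\ge K/N-1$.

To compute exact thresholds, let $D_n$ be the least $d$ such that $n$ samples lie in a common $d$-dimensional range with positive probability.

**Proposition 17.** *Let the structure $\mathcal C$ be a semialgebraic convex cone in which every limit subspace is a limit of ranges. Put*
$$
\alpha_*=\frac1N\max\Big\{\frac{nK}{D_n}:1\le n\le N,\ D_n<K\Big\}-1,\tag{8}
$$
*where the maximum of the empty set is $0$. The costs (4) are almost surely coercive on $\mathcal C$ if and only if $\alpha_0>\alpha_*$. They are almost surely bounded below if and only if $\alpha_0\ge\alpha_*$.*

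*Proof.* A limit subspace containing no sample has $\Delta>0$. By Lemma 14, almost surely every limit subspace $S$ containing exactly $n\ge1$ samples satisfies $D_n\le\dim S<K$. Hence $\Delta(S)\ge(\alpha_0-\alpha_*)\dim S$.

Conversely, if $n$ attains the maximum in (8), then with positive probability some proper range satisfies $\Delta(S)\le(\alpha_0-\alpha_*)D_n$. Both assertions follow from Corollary 12. ∎

We call $\alpha_*$ the *threshold* of $\mathcal C$. Above it, the estimators exist almost surely. Below it, they fail to exist with positive probability.

### B. Banded Structure

**Theorem 18.** *Let $N<K$ and $1\le s<K$. Write $K=q(N+s)+r$ with integers $q\ge0$ and $0\le r<N+s$. The structure $\{\Sigma\succ0:\Sigma_{ij}=0\text{ for }|i-j|>s\}$ has threshold*
$$
\alpha_*=\frac{K}{qN+\min\{r,N\}}-1 .
$$
*Below this threshold, the costs (4) are unbounded below with probability one.*

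For $s=K-1$, this is the threshold $K/N-1$ of [1]. When $N+s$ divides $K$ it equals $s/N$, so Theorem 16 is sharp for all $s,N\ge1$.

*Proof.* Cholesky factorization preserves bandwidth. The structure is therefore $\mathcal C(\mathcal A)$, where $\mathcal A$ is the $s$-dimensional set of unit vectors supported on $s+1$ consecutive coordinates. By Lemma 13, Proposition 17 applies.

Fix $n\le N$. Almost surely, every square submatrix of $[x_1,\dots,x_n]$ is nonsingular. Cut the coordinates into consecutive blocks of length $n+s$, the last possibly shorter. Let $G_b$ consist of the first $n$ coordinates of block $b$, or of the whole block if it has fewer. We claim that
$$
D_n=\sum_b|G_b|=\sum_{b\ge0}\min\{n,(K-b(n+s))_+\}.\tag{9}
$$

For the lower bound, let $S$ be a range containing the $n$ samples. The support of an element of $\mathcal A$ meets at most one $G_b$. So the projection of $S$ onto the coordinates $\bigcup_bG_b$ is the direct sum of its projections onto the individual $G_b$. Each of these is onto, since the projected samples span $\mathbb R^{G_b}$. Hence $\dim S\ge\sum_b|G_b|$.

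For the upper bound, we span the samples block by block. In a block of length $\ell\le n$, use the $\ell$ coordinate vectors. In a block of length $n<\ell\le n+s$, the restricted samples span an $n$-dimensional space $W$, and no nonzero vector of $W$ has $n$ zero coordinates. For $j=1,\dots,n$, choose a nonzero $w_j\in W$ that vanishes on the first $j-1$ and the last $n-j$ coordinates. Its $j$th coordinate is nonzero, so the $w_j$ form a basis of $W$. Each is supported on $\ell-n+1\le s+1$ consecutive coordinates. This proves (9), and shows that a range of that dimension contains the samples with probability one.

By (9), $D_n<K$ for $n<K$, and $D_n/n$ is nonincreasing in $n$. The maximum in (8) is therefore attained at $n=N$. The last assertion follows from Corollary 12, applied to the range just constructed. ∎

### C. Toeplitz Structure

**Theorem 19.** *Let $\mathcal C$ consist of the real positive definite Toeplitz matrices. If $2N<K$, its threshold is*
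$$
\alpha_*=\frac{\lfloor K/(2N+1)\rfloor}{K-\lfloor K/(2N+1)\rfloor}\le\frac1{2N}.
$$
*If $2N\ge K$, the costs (4) are almost surely coercive for every admissible $\alpha_0$. In particular, the unregularized Toeplitz Tyler's estimator exists almost surely if and only if $N\ge K/2$.*

*Proof.* Number the coordinates from $0$, and put $v(z)=(1,z,\dots,z^{K-1})^T$. By the Carathéodory–Fejér theorem [15], every positive semidefinite Toeplitz matrix is a finite nonnegative combination of matrices $v(z)v(z)^*$ with $|z|=1$.

*Ranges and limit subspaces.* For a monic polynomial $a(z)=\sum_{l=0}^da_lz^l$ with $0<d<K$, define
$$
S_a=\Big\{\xi\in\mathbb C^K:\sum_{l=0}^da_l\xi_{l+r}=0\ \text{ for }0\le r<K-d\Big\}.
$$
The first $d$ coordinates are free and determine the others. Thus $S_a$ has dimension $d$, depends continuously on $a$, and determines $a$. In particular, $S_a$ is invariant under conjugation if and only if $a$ is real. If the roots of $a$ are simple, then $S_a$ is spanned by the vectors $v(z)$ with $a(z)=0$.

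Every real monic polynomial with all roots on the unit circle has the form
$$
a(z)=(z-1)^{\epsilon}(z+1)^{\epsilon'}\prod_{j=1}^p(z^2-2z\cos\theta_j+1),\qquad\epsilon,\epsilon'\in\{0,1\},\quad\theta_j\in[0,\pi].\tag{10}
$$
The proper ranges are therefore exactly the spaces $S_a\cap\mathbb R^K$ with $a$ as in (10) and with distinct $\theta_j\in(0,\pi)$.

Monic polynomials of degree $d$ with all roots on the unit circle form a compact set. By Lemma 13, every complexified limit subspace is $S_a$ for such a polynomial, which must be real. Perturbing the angles in (10) shows that the limit subspace is a limit of ranges. So Proposition 17 applies. We next prove that
$$
D_n=K-\lfloor K/(2n+1)\rfloor.\tag{11}
$$

*Lower bound.* The $n$-tuples lying in proper $d$-dimensional ranges are covered by finitely many smooth families with at most $\lfloor d/2\rfloor+nd$ parameters. Positive probability requires $nK\le d/2+nd$, which is equivalent to $(2n+1)(K-d)\le K$.

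*Upper bound.* Let $\kappa=\lfloor K/(2n+1)\rfloor$. There is nothing to prove if $\kappa=0$. Otherwise put $d=K-\kappa$ and $p=\lfloor d/2\rfloor$, so that $p\ge n\kappa$. In (10), take $\epsilon=d-2p$, $\epsilon'=0$ and distinct $\theta_j\in(0,\pi)$, and write $z_j=e^{\mathrm i\theta_j}$. The map
$$
(\theta,\beta,\gamma)\longmapsto\Big(\sum_{j=1}^p\operatorname{Re}\big(\beta_{rj}v(z_j)\big)+\epsilon\gamma_rv(1)\Big)_{r=1}^n,\qquad\beta_{rj}\in\mathbb C,\quad\gamma_r\in\mathbb R,
$$
produces $n$-tuples that lie in a common $d$-dimensional range. It suffices to find a point at which its differential is onto, for then its image contains an open set.

Choose disjoint sets $J_1,\dots,J_n\subseteq\{1,\dots,p\}$, each of size $\kappa$. Set $\beta_{rj}=1/(\mathrm iz_ja'(z_j))$ for $j\in J_r$, and $\beta_{rj}=0$ otherwise. Suppose that $(w_1,\dots,w_n)\in(\mathbb R^K)^n$ is orthogonal to the image of the differential, and write $w_r(z)=w_r^Tv(z)$.

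The derivatives in $\beta$ and $\gamma$ show that $w_r$ vanishes at every root of $a$. Hence $w_r=ab_r$ for a real polynomial $b_r(z)=\sum_{l<\kappa}b_{rl}z^l$. For $j\in J_r$, the derivative in $\theta_j$ gives
$$
0=\operatorname{Re}\big(\beta_{rj}\,\mathrm iz_j\,w_r'(z_j)\big)=\operatorname{Re}b_r(z_j)=\sum_{l<\kappa}b_{rl}\cos(l\theta_j).
$$
The last sum is a polynomial in $\cos\theta_j$ of degree less than $\kappa$, and it vanishes at $\kappa$ distinct points. Since the Chebyshev polynomials are linearly independent, $b_r=0$. The differential is onto, and (11) follows.

*The threshold.* We have $D_n<K$ exactly when $2n<K$, and in that case
$$
n<nK/D_n\le n+\tfrac12 .
$$
The largest such $n\le N$ therefore attains the maximum in (8). If $2N<K$, it is $n=N$, which gives the stated formula. If $2N\ge K$, every such $n$ is at most $N-1$, so $\alpha_*<0$. ∎

**Remark 20.** A single sample suffices in every dimension once $\alpha_0>1/2$. Below the threshold, failure does not have probability one: samples close to the first coordinate vector lie in no $S_a$ from (10), because $|a_0|=1$.

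A sample size of about $K/2$ without regularization is expected. Toeplitz matrices are invariant under reversal of the coordinates, a group symmetry of the kind treated in [9]. To our knowledge, the same sample size is also known for the Gaussian Toeplitz likelihood from work following [13]. Symmetry does not explain the dimension-free threshold. Under reversal symmetry alone, $x_1$ and its reversal span a range, so for $K>2$ coercivity still requires $(1+\alpha_0)N>K/2$.

## V. Algorithms and Parameter Tuning

For a convex structure and the KL cost $L$, the majorization-minimization method of [1] repeatedly minimizes a smooth surrogate $g(\cdot\,|\,\Sigma_t)\ge L$ that agrees with $L$ to first order at $\Sigma_t$. Our results supply the compact sublevel set required by the usual convergence argument [1], [16]. The updates exist and the iterates remain in that set. Any limit point $\Sigma_\infty$ satisfies $g(\Sigma\,|\,\Sigma_\infty)\ge L(\Sigma_\infty)$ for all $\Sigma\in\mathcal C$, and is therefore stationary. It need not be a global minimizer.

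A search over $\alpha_0$ can thus use the whole interval above the structured threshold. The following exact values for $K=100$ come from Theorems 18 and 19.

| $N$ | Unconstrained [1] | Banded, $s=2$ | Toeplitz |
|---|---|---|---|
| 1 | 99 | 33/17 | 33/67 |
| 5 | 19 | 7/18 | 9/91 |
| 10 | 9 | 4/21 | 1/24 |
| 25 | 3 | 3/47 | 1/99 |

## VI. Conclusion

The sufficient coercivity condition of [1] has been replaced by an exact one that does not use geodesic convexity. Its structured version shows that the regularization needed by the shrinkage Tyler's estimators is bounded in terms of the dimension of the generators of the structure, independently of $K$. The thresholds for banded and Toeplitz matrices were computed exactly. We have not determined when the infimum is attained for a cost that is bounded below but not coercive, which includes the single value $\alpha_0=\alpha_*$.

## VII. Appendix

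We write $\mathbf 1=(1,\dots,1)$. If $f$ is tame, then for every $R$ there is a constant $C_R$ such that
$$
f(t-R)-C_R\le f(y)\le f(t+R)+C_R\qquad\text{whenever }|y-t|\le R.\tag{12}
$$

### A. Proof for Theorem 3

The proof rests on two lemmas that do not involve the losses.

**Lemma 21.** *Let $\mathcal S$ be a flag, and let $B_j\in\mathbb S_+^K$ have range $S_j$. Put $\Sigma(t)=\sum_je^{-t_j}B_j$. Uniformly over $t_1\le\dots\le t_k$,*
$$
y_i(\Sigma(t))=t_{j(i)}+O(1),\qquad\log\det\Sigma(t)=-\sum_j(d_j-d_{j-1})t_j+O(1).
$$
*Moreover, $\Sigma(t)$ leaves every compact subset of $\mathbb S_{++}^K$ as $\|t\|\to\infty$.*

*Proof.* Put $Q_j=\Pi_{S_j}-\Pi_{S_{j-1}}$. Each $B_j$ lies between two positive multiples of $\Pi_{S_j}$, and
$$
\sum_je^{-t_j}\Pi_{S_j}=\sum_l\Big(\sum_{j\ge l}e^{-t_j}\Big)Q_l,\qquad e^{-t_l}\le\sum_{j\ge l}e^{-t_j}\le ke^{-t_l}.
$$
So $\Sigma(t)$ lies between two fixed positive multiples of $\sum_le^{-t_l}Q_l$. This gives the determinant estimate and the last assertion.

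It also shows that $\operatorname{Tr}(\Sigma(t)^{-1}M_i)$ is within a constant factor of $\sum_le^{t_l}\operatorname{Tr}(Q_lM_i)$. The coefficient $\operatorname{Tr}(Q_lM_i)$ is nonnegative, positive for $l=j(i)$, and zero for $l>j(i)$. The estimate for $y_i$ follows. ∎

**Lemma 22.** *Every sequence in $\mathbb S_{++}^K$ has a subsequence $\Sigma_n$ for which there are a flag $\mathcal S$, ordered vectors $t^n$ and a constant $R_0$ satisfying*
$$
|y_i(\Sigma_n)-t^n_{j(i)}|\le R_0,\qquad\log\operatorname{Tr}\Sigma_n^{-1}\le t_k^n+R_0,
$$
$$
\delta_n:=\log\det\Sigma_n+\sum_j(d_j-d_{j-1})t_j^n\ge-R_0 .
$$

*Proof.* Write $M_i=\sum_{v\in E_i}vv^T$, where $E_i$ is a finite set of nonzero vectors. Let $E$ be the union of the $E_i$ and the standard basis, and put $\|v\|_n^2=v^T\Sigma_n^{-1}v$.

Pass to a subsequence along which all ratios $\|v\|_n/\|w\|_n$, for $v,w\in E$, converge in $[0,\infty]$. Partition $E$ into ordered classes $F_1,\dots,F_k$ so that the limit is finite and positive within a class, and zero when $v$ is in an earlier class than $w$. Define $e^{t_j^n}=\max_{v\in F_j}\|v\|_n^2$. After finitely many terms are discarded, $t^n$ is ordered.

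Let $S_j$ be the span of $F_1\cup\dots\cup F_j$. By the triangle inequality, every fixed $v\in S_j$ satisfies $\|v\|_n^2=O(e^{t_j^n})$. Hence no vector of a later class lies in $S_j$. It follows that the $S_j$ form a flag, and that $F_{j(i)}$ is the last class meeting $E_i$. This proves the first estimate. The second holds because $E$ contains the standard basis.

Finally, choose a basis of $\mathbb R^K$ with $d_j-d_{j-1}$ vectors from each $F_j$, and let $B$ be the matrix with these columns. Hadamard's inequality for $B^T\Sigma_n^{-1}B$ gives
$$
\det(B)^2/\det\Sigma_n\le\exp\sum_j(d_j-d_{j-1})t_j^n,
$$
which is the third estimate. ∎

*Necessity in (a).* Apply Lemma 21 with $B_j=\Pi_{S_j}$. By (12), there is an $R_0$ such that
$$
L(\Sigma(t))\le\Phi_{\mathcal S}(t+R_0\mathbf 1)+O(1).\tag{13}
$$
Translation by $R_0\mathbf 1$ maps the set of ordered vectors onto itself. Both coercivity and boundedness from below therefore pass from $L$ to $\Phi_{\mathcal S}$.

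*Sufficiency in (a).* By Lemma 22 and (12), every sequence has a subsequence along which
$$
L(\Sigma_n)\ge\Phi_{\mathcal S}(t^n-R_0\mathbf 1)+c\delta_n-O(1).\tag{14}
$$
If all reduced costs are bounded below, no sequence can have $L(\Sigma_n)\to-\infty$.

Suppose that all reduced costs are coercive and that $L(\Sigma_n)$ is bounded above. Both variable terms on the right of (14) are bounded below, so $t^n$ and $\delta_n$ are bounded. Then $\operatorname{Tr}\Sigma_n^{-1}$ and $\det\Sigma_n$ are bounded above, which confines the subsequence to a compact subset of $\mathbb S_{++}^K$. By continuity, the sublevel sets of $L$ are compact.

*Part (b).* If $|y-t|\le R_0$, then $f_i^{R+R_0}(y)\le f_i^R(t)$, and the same holds with $y$ and $t$ exchanged. The two lemmas now give, in place of (13) and (14),
$$
L^{R+R_0}(\Sigma(t))\le\Phi_{\mathcal S}^R(t)+O(1),\qquad L^R(\Sigma_n)\ge\Phi_{\mathcal S}^{R+R_0}(t^n)+c\delta_n .
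$$
Since both sides of the equivalence range over all $R$, the preceding argument applies unchanged. ∎

### B. Proof for Theorem 11

For (b), choose $B_j\in\overline{\mathcal C}$ with range $S_j$. As $\overline{\mathcal C}$ is a convex cone, the matrices $\Sigma(t)$ of Lemma 21 lie in $\overline{\mathcal C}\cap\mathbb S_{++}^K=\mathcal C$. Inequality (13) gives the conclusion.

For (a), take any sequence $\Sigma_n$ in $\mathcal C$. Pass to a subsequence along which ordered orthonormal eigenbases converge to $u_1,\dots,u_K$, and every ratio $\lambda_d/\lambda_{d+1}$ converges in $[1,\infty]$. Let $d_1<\dots<d_{k-1}$ be the indices with infinite limit, and put $d_k=K$. The spaces $S_j=\operatorname{span}\{u_1,\dots,u_{d_j}\}$ form a limit flag.

Set $t_j^n=-\log\lambda_{d_j}(\Sigma_n)$. Eigenvalues in the same group have bounded ratios, so
$$
\log\det\Sigma_n=-\sum_j(d_j-d_{j-1})t_j^n+O(1).
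$$
For each $i$, some $d$ with $d_{j(i)-1}<d\le d_{j(i)}$ satisfies $u_d^TM_iu_d>0$. Keeping only term $d$ in the spectral expansion of $\operatorname{Tr}(\Sigma_n^{-1}M_i)$ gives
$$
y_i(\Sigma_n)\ge t^n_{j(i)}-R_0
$$
for a constant $R_0$ and all large $n$. If $M_i$ is nonsingular, then $j(i)=k$, and after enlarging $R_0$ we also have $y_i(\Sigma_n)\le t_k^n+R_0$.

Use monotonicity for the singular $M_i$ and (12) for the others. This yields
$$
L(\Sigma_n)\ge\Phi_{\mathcal S}(t^n-R_0\mathbf 1)-O(1).
$$
If the reduced costs of all limit flags are bounded below, then $L(\Sigma_n)\to-\infty$ is impossible. If they are coercive and $L(\Sigma_n)$ is bounded above, then $t^n$ is bounded. All eigenvalues then stay away from $0$ and $\infty$, so a further subsequence converges in $\mathcal C$. Hence the sublevel sets are compact. ∎
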